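# ESTIMATING ORTHANT-BASED CAPITAL ALLOCATIONS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the estimation of the cheapest point of the lower orthant value-at-risk (VaR), for costs that are additive over $d$ business lines. This includes the VaR-based projection computed by Beck and Mailhot [*ESAIM: Probab. Stat.* **22** (2018) 163–177]. We show that every vector of nonnegative losses dominates a mutually exclusive vector that shares its optimal allocation at every price of capital. This yields error bounds at a given price for all distributions. At a given level $\alpha$, we assume a curvature condition on a single univariate function. With $n$ independent observations and $k=n(1-\alpha)$ large compared with $d$, the plug-in estimator and a polynomial-time estimator then have error of order $(d/k)^{1/3}$. For a known cost function, their estimates of the minimal cost are asymptotically normal when $d=o(k^{1/4})$. For $d\ge2$ and $\alpha\ge0.9$, the rate is minimax, and the threshold $k^{1/4}$ is sharp for the plug-in estimator and, up to logarithms, for all estimators. In fixed dimension, under smoothness and moment conditions, we find the limit law of the projection and of its orthant tail value-at-risk.

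## 1. Introduction

An insurer with several business lines must decide how much capital to hold for each of them. If the losses $\mathbf X=(X_1,\dots,X_d)$ have cumulative distribution function (cdf) $F$, an allocation $x$ covers all lines at once with probability $F(x)$. The allocations that just meet a solvency level $\alpha$ form the lower orthant value-at-risk (VaR),
$$\underline{\mathrm{VaR}}_\alpha(\mathbf X)=\partial\{x\in\mathbb R_+^d:F(x)\ge\alpha\},$$
introduced by Embrechts and Puccetti [10]. Cossette *et al.* [5, 6] develop this measure and the associated tail value-at-risk (TVaR). To reach a decision, one point of the set must be selected, and this leads to the problem
$$\text{minimize } c(x)=\sum_{j=1}^d c_j(x_j)\quad\text{subject to}\quad F(x)\ge\alpha. \tag{1.1}$$
Examples are the smallest total capital and the VaR-based projection of Mailhot and Mesfioui [21].

Di Bernardino *et al.* [8] prove the consistency of the empirical level set, and Beck and Mailhot [1] treat the empirical orthant TVaR. The latter authors also compute empirical projections, without a result on their error. They close by pointing to a central limit theorem (CLT), and to projections as a way of containing the computational curse of dimensionality. This raises the question of how accurate such allocations are, and how many lines a given sample can support.

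In stochastic programming, (1.1) is a joint chance constraint. Luedtke and Ahmed [19] and Campi and Garatti [3] bound the infeasibility of empirical solutions. Under convexity assumptions, Henrion and Römisch [15] bound the error of the solution by a multiple of $\|F_n-F\|_\infty^{1/2}$, where $F_n$ is the empirical cdf. This gives the rate $n^{-1/4}$. The empirical problem is NP-hard [20]. For binary data, Gollapudi *et al.* [13] obtain constant-factor guarantees from parametric minimum cuts.

In statistics, cube-root rates for optimal sets go back to Chernoff [4] and Kim and Pollard [17]. Limit theorems for the optimal value over a fixed class of sets are given by Einmahl and Mason [9] and Polonik [24]. Mukherjee *et al.* [22] obtain cube-root rates in growing dimension for the maximum score estimator, under a margin condition.

In this paper, we determine how the error in (1.1) depends on $d$ and on $k=n(1-\alpha)$, the effective size of a sample of $n$ independent observations.

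1. Every vector of nonnegative losses dominates a mutually exclusive vector that shares its optimal allocation at every price of capital (Theorem 2.4). For the penalized form of (1.1), this gives an explicit error bound with no assumption on $F$ (Theorem 3.3).
2. Suppose that the best attainable solvency probability, as a function of the budget, satisfies a curvature condition (Assumption C), and that $d/k$ is small. The plug-in allocation then has error of order $(d/k)^{1/3}$, and so does an allocation computable in polynomial time (Theorem 3.6). For a known cost function, a CLT holds for the minimal cost when $d=o(k^{1/4})$ (Corollary 3.7).
3. For $\alpha\ge0.9$ and $2\le d\le k$, no estimator improves on the rate $(d/k)^{1/3}$ uniformly under this condition. If also $d\log d\le k$, none estimates the minimal cost at rate $k^{-1/2}$ once $d/\log^2d\gg k^{1/4}$ (Theorem 3.9). The CLT for the plug-in estimator can fail as soon as $d$ is of order $k^{1/4}$ (Proposition 3.10).

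The first result reduces arbitrary dependence to $d$ univariate problems. Mutual exclusivity was studied by Dhaene and Denuit [7]. Our construction rests on the monotonicity results of Topkis [26], and is a continuous relative of the lexicographically optimal base of Fujishige [11] and the balanced loads of Hajek [14]. To our knowledge, its use to control sampling error is new.

The rest of the paper proceeds as follows. Section 2 defines the allocations and proves the reduction. Section 3 introduces the estimators and establishes the upper and lower bounds. Section 4 verifies the curvature condition in two classes of models and treats the allocation pair of [1] in fixed dimension. Section 5 concludes.

## 2. Notation and preliminaries

Let $\mathbf X\in\mathbb R_+^d$ have cdf $F$, and let $F_n$ be the empirical cdf of $n$ independent copies of $\mathbf X$. Inequalities between vectors, maxima $\vee$ and minima $\wedge$ are coordinatewise. For $\alpha\in(0,1)$, we write $p=1-\alpha$ and $k=np$.

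**Definition 2.1.** A *cost* is a function $c(x)=\sum_jc_j(x_j)$, where each $c_j$ is a continuous nondecreasing map of $\mathbb R_+$ onto itself. The *minimal cost* and the *frontier* are
$$b_\alpha=\min\{c(x):F(x)\ge\alpha\},\qquad G(b)=\max\{F(x):c(x)\le b\}.$$
An *optimal allocation* is a point attaining $b_\alpha$. Allocations are compared through
$$\delta(x,y)=\sum_{j=1}^d|c_j(x_j)-c_j(y_j)|.$$

The extrema are attained because $F$ is upper semicontinuous and the sublevel sets of $c$ are compact.

**Remark 2.2.** The *total capital cost* is $c_j(s)=s$, for which $\delta$ is the $\ell^1$ distance. The *projection cost* is $c_j(s)=(s-v_j)_+^2$ with $v_j=\mathrm{VaR}_\alpha(X_j)$. Since $F(x)\ge\alpha$ implies $x\ge v$, its optimal allocation is the point of the lower orthant VaR nearest to $v$. For $d=2$, this is equation (4.1) of [1].

Our results at a fixed level use the following condition, in which $\kappa\in(0,1]$.

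**Assumption C($\kappa$).** There exists $a\in(0,b_\alpha/\kappa]$ such that
$$\psi(t)=\frac{1-G(b_\alpha+at)}{p}-1+t,\qquad t\ge-b_\alpha/a,$$
satisfies $\psi(t)\ge\kappa\min(t^2,|t|)$ for all $t$, and $\psi(t)\le t^2/\kappa$ for $|t|\le\kappa$.

In words, the frontier lies below its tangent at $b_\alpha$ and leaves it quadratically. The assumption implies $G(b_\alpha)=\alpha$ and $a=p/G'(b_\alpha)$, so $a$ is the natural unit of cost at level $\alpha$. It concerns a function of one variable and does not require $\mathbf X$ to have a density.

### 2.1. Allocation at a given price

For a price $\lambda>0$, set $L_\lambda=F-\lambda c$. The next lemma is an instance of the results of [26].

**Lemma 2.3.** *The function $L_\lambda$ has a largest maximizer $x(\lambda)$ on $\mathbb R_+^d$. If $\lambda\le\mu$, then $L_\lambda(y\vee x(\mu))\ge L_\lambda(y)$ for all $y$. In particular, $x(\lambda)\ge x(\mu)$.*

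*Proof.* The events $\{\mathbf X\le x\}$ and $\{\mathbf X\le y\}$ have intersection $\{\mathbf X\le x\wedge y\}$, and both are contained in $\{\mathbf X\le x\vee y\}$. Since $c$ is additive,
$$L_\lambda(x\vee y)+L_\lambda(x\wedge y)\ge L_\lambda(x)+L_\lambda(y).$$
The maximizers thus form a nonempty compact set closed under $\vee$, which has a largest element. Moreover,
$$L_\lambda(y\vee x(\mu))-L_\lambda(y)\ge L_\lambda(x(\mu))-L_\lambda(y\wedge x(\mu))\ge L_\mu(x(\mu))-L_\mu(y\wedge x(\mu))\ge0.\qquad\square$$

We measure the effect of a relative change $\varepsilon\in(0,1)$ in the price by
$$\Delta(\lambda,\varepsilon)=\delta\big(x((1-\varepsilon)\lambda),\,x((1+\varepsilon)\lambda)\big).$$

### 2.2. Reduction to mutually exclusive risks

A random vector in $\mathbb R_+^d$ is *mutually exclusive* if, almost surely, at most one of its coordinates is positive.

**Theorem 2.4.** *For every $F$ and every cost, $\mathbf X$ can be coupled with a mutually exclusive vector $\mathbf Y\le\mathbf X$ whose marginal survival functions are*
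$$S_j(s)=\int_0^\infty\big(c_j(x_j(\mu))-c_j(s)\big)_+\,\mathrm d\mu,\qquad s\ge0.$$
*For every $\lambda>0$, the cdf $H$ of $\mathbf Y$ satisfies $H(x(\lambda))=F(x(\lambda))$. Moreover, with $x^*=x(\lambda)$, the function*
$$R(x)=H(x^*)-H(x)+\lambda\big(c(x)-c(x^*)\big)$$
*is nonnegative, and for all $x$ and $\varepsilon\in(0,1)$,*
$$\delta(x,x^*)\le\Delta(\lambda,\varepsilon)+\frac{R(x)}{\varepsilon\lambda},\qquad \sum_j|S_j(x_j)-S_j(x_j^*)|\le R(x)+\lambda\,\delta(x,x^*). \tag{2.1}$$

*Proof.* Fix $x$ and let
$$m_x(\mu)=\max_{y\ge x}\{F(y)-\mu(c(y)-c(x))\}.$$
This is a convex function of $\mu>0$, with values in $[F(x),1]$ and $m_x(0+)=1$. Wherever it is differentiable, $-m_x'(\mu)=c(y)-c(x)$ for every maximizer $y$. By Lemma 2.3, some maximizer satisfies $y\ge x\vee x(\mu)$. Integrating over $\mu$ gives
$$\sum_jS_j(x_j)\le1-F(x). \tag{2.2}$$
The same derivative formula for $m_0$ gives
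$$\int_0^\lambda c(x(\mu))\,\mathrm d\mu=1-F(x(\lambda))+\lambda c(x(\lambda)).$$
Since $x(\cdot)$ is nonincreasing, this says that (2.2) is an equality at $x=x(\lambda)$.

By (2.2), $\sum_jS_j(0)\le1$. By dominated convergence, each $S_j$ is continuous and decreases to zero. Hence there is a mutually exclusive $\mathbf Y$ with these margins. Its cdf is $H(x)=1-\sum_jS_j(x_j)$, which agrees with $F$ at every $x(\lambda)$.

By Strassen's theorem [16, Thm. 1], a coupling with $\mathbf Y\le\mathbf X$ exists if $\mathbb P(\mathbf Y\in A)\le\mathbb P(\mathbf X\in A)$ for all closed increasing sets $A\subset\mathbb R^d_+$. We may assume $0\notin A$. Let $s_j\in(0,\infty]$ be the point at which the $j$th axis enters $A$. Then (2.2), with a passage to the limit for infinite $s_j$, gives
$$\mathbb P(\mathbf Y\in A)=\sum_jS_j(s_j)\le\mathbb P(X_j>s_j\text{ for some }j)\le\mathbb P(\mathbf X\in A).$$

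Finally, $R=\sum_jR_j$ with $R_j=S_j(x_j)-S_j(x_j^*)+\lambda(c_j(x_j)-c_j(x_j^*))$. Put $u=c_j(x_j)$ and $g(\mu)=c_j(x_j(\mu))$. As $g$ is nonincreasing,
$$R_j=\int_0^\lambda(u-g(\mu))_+\,\mathrm d\mu+\int_\lambda^\infty(g(\mu)-u)_+\,\mathrm d\mu\ge0.$$
This gives the second inequality of (2.1). Keeping only the range $|\mu-\lambda|\le\varepsilon\lambda$, we get
$$R_j\ge\varepsilon\lambda\big[\,|u-g(\lambda)|-g((1-\varepsilon)\lambda)+g((1+\varepsilon)\lambda)\big],$$
and summing over $j$ gives the first. $\square$

From now on, each observation is paired with an unobserved copy of $\mathbf Y$, and $H_n$ denotes the empirical cdf of these copies. Thus $F_n\le H_n$, with equality almost surely at any fixed $x(\lambda)$.

## 3. Estimation of the orthant-based allocation

### 3.1. The estimators

**Definition 3.1.** A *plug-in allocation* $\hat x$ minimizes $c(x)$ subject to $F_n(x)\ge\alpha$, and $\hat b=c(\hat x)$. Let $x_n(\mu)$ be the largest maximizer of $F_n-\mu c$. The *relaxed allocation* $\tilde x$ is the smallest of the points $x_n(\mu)$, $\mu>0$, at which $F_n\ge\alpha$. The *relaxed cost* is
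$$\tilde b=\sup_{\mu>0}\min_x\Big\{c(x)+\frac{\alpha-F_n(x)}{\mu}\Big\}\le\hat b.$$

**Remark 3.2.** By Lemma 2.3, the points $x_n(\mu)$ form a chain. Two of them with the same value of $F_n$ coincide, so the chain has at most $n+1$ members.

To maximize $F_n-\mu c$, one selects observations, each worth $1/n$. Selecting an observation requires paying, on each line, for all the increments of $\mu c_j$ between consecutive order statistics up to its value. This is a maximal closure problem with $O(nd)$ nodes and arcs, hence a minimum cut problem [23]. Parametric maximum flow [12] finds the whole chain in polynomial time, as in [13]. The value $\tilde b$ is obtained by interpolating the costs of $\tilde x$ and its predecessor linearly at level $\alpha$, and it is zero if there is no predecessor. By contrast, computing $\hat x$ is NP-hard [20].

### 3.2. Arbitrary distributions

We begin with a given price, where no assumption is needed.

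**Theorem 3.3.** *For every $F$, every cost, $\lambda>0$, $\varepsilon\in(0,1)$ and $z\ge0$, with probability at least $1-4e^{-z}$,*
$$\delta\big(x_n(\lambda),x(\lambda)\big)\le\frac32\,\Delta(\lambda,\varepsilon)+\frac{32(d+z)}{\lambda n\varepsilon^2}. \tag{3.1}$$
*If $\lambda_0>0$ and $p_0=1-F(x(3\lambda_0))\ge d/n$, then for an absolute constant $K$,*
$$\int_{\lambda_0}^{2\lambda_0}\mathbb E\,\delta\big(x_n(\lambda),x(\lambda)\big)\,\mathrm d\lambda\le Kp_0\Big(\frac d{np_0}\Big)^{1/3}. \tag{3.2}$$

The proof uses two preliminary results. In both, $x^*=x(\lambda)$ and the notation is that of Theorem 2.4.

**Lemma 3.4.** *Let $\beta\in(0,1]$. With probability at least $1-4e^{-z}$, for all $x$,*
$$(H_n-H)(x)-(H_n-H)(x^*)\le\beta\sum_j|S_j(x_j)-S_j(x_j^*)|+\frac{4(d+z)}{n\beta}.$$

*Proof.* Let $N_j(s)$ count the copies of $\mathbf Y$ with $Y_j>s$, and define
$$U=\sum_j\sup_{s\ge x_j^*}\big\{\beta(N_j(x_j^*)-N_j(s))-(e^\beta-1)n(S_j(x_j^*)-S_j(s))\big\},$$
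$$V=\sum_j\sup_{0\le s\le x_j^*}\big\{(1-e^{-\beta})n(S_j(s)-S_j(x_j^*))-\beta(N_j(s)-N_j(x_j^*))\big\}.$$
Suppose first that the number of copies is Poisson with mean $n$. By mutual exclusivity, the $N_j$ are independent Poisson processes. The exponential of each expression in braces is a martingale with mean one as $s$ moves away from $x_j^*$. Each supremum therefore exceeds $u$ with probability at most $e^{-u}$. Hence $\mathbb Ee^{U/2}\le2^d$ and $\mathbb P(U>2(d+z))\le e^{-z}$, and the same holds for $V$.

Adding copies increases $U$ and decreases $V$, and $n$ is a median of the Poisson law with mean $n$. With exactly $n$ copies, each of the two probabilities is thus at most $2e^{-z}$. The result follows from $nH_n(x)=n-\sum_jN_j(x_j)$, together with $e^\beta-1\le\beta+\beta^2$ and $1-e^{-\beta}\ge\beta-\beta^2$. $\square$

**Proposition 3.5.** *Let $\varepsilon\in(0,1)$. With probability at least $1-4e^{-z}$, for all $x$,*
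$$F_n(x)-F_n(x^*)-\lambda(c(x)-c(x^*))\le-\frac{R(x)}2-(H_n-F_n)(x)+\frac{\varepsilon\lambda\Delta(\lambda,\varepsilon)}4+\frac{16(d+z)}{n\varepsilon}.$$

*Proof.* Since $F_n(x^*)=H_n(x^*)$, the left side equals
$$(H_n-H)(x)-(H_n-H)(x^*)-R(x)-(H_n-F_n)(x).$$
Apply Lemma 3.4 with $\beta=\varepsilon/4$. By (2.1), the first term of its bound is at most
$$\frac\varepsilon4\Big(R+\lambda\Delta+\frac R\varepsilon\Big)\le\frac R2+\frac{\varepsilon\lambda\Delta}4.\qquad\square$$

*Proof of Theorem 3.3.* At $x=x_n(\lambda)$, the left side in Proposition 3.5 is nonnegative. Hence $R(x)\le\varepsilon\lambda\Delta/2+32(d+z)/(n\varepsilon)$, and (2.1) gives (3.1).

Next, let $B(\mu)=(c(x(\mu))-c(x(3\lambda_0)))_+$. This function is nonincreasing, and its integral is $p_0$ by Theorem 2.4. For $\varepsilon\le1/2$,
$$\int_{\lambda_0}^{2\lambda_0}\Delta(\lambda,\varepsilon)\,\mathrm d\lambda\le\int_0^\infty\big[B((1-\varepsilon)\lambda)-B((1+\varepsilon)\lambda)\big]\,\mathrm d\lambda=\frac{2\varepsilon p_0}{1-\varepsilon^2}.$$
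Integrating the tail bound (3.1) shows that the left side of (3.2) is at most $K(\varepsilon p_0+d/(n\varepsilon^2))$. Take $\varepsilon=\frac12(d/(np_0))^{1/3}$. $\square$

### 3.3. Rates of convergence and asymptotic normality

Suppose that Assumption C($\kappa$) holds, and set $\lambda=p/a$ and $t(x)=(c(x)-b_\alpha)/a$. Then
$$F(x)\le G(c(x))=\alpha+p\,t(x)-p\,\psi(t(x)). \tag{3.3}$$
It follows that the optimal allocations are exactly the maximizers of $L_\lambda$. They lie below $x^*=x(\lambda)$ and have the same cost, so they are at $\delta$-distance zero from $x^*$. We write
$$\xi=\frac{F_n(x^*)-\alpha}{p},$$
a centred and rescaled binomial variable with variance $\alpha/k$. Since the projection cost must itself be estimated, we allow the estimators to use an approximation $\hat c$ of $c$.

**Theorem 3.6.** *Under Assumption C($\kappa$), there is a constant $K$, depending only on $\kappa$, with the following property. Let $z\ge1$ and suppose that*
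$$\rho=\Big(\frac{d+z}k\Big)^{1/3}\le\frac1K.$$
*With probability at least $1-Ke^{-z}$, for every cost $\hat c$ such that*
$$|\hat c(x)-\hat c(x^*)-c(x)+c(x^*)|\le\rho\,\delta(x,x^*)\quad\text{for all }x, \tag{3.4}$$
*the estimators of Definition 3.1 computed with $\hat c$ satisfy:*

(i) $\delta(x,x^*)\le Ka\rho$ *and* $G(c(x))-F(x)\le Kp\rho^2$, *for $x=\hat x$ and $x=\tilde x$;*

(ii) $|(b-\hat c(x^*))/a+\xi|\le K\rho^2$, *for $b=\hat b$ and $b=\tilde b$;*

(iii) $|(F(\hat x)-\alpha)/p+\xi|\le K\rho^2$.

The second bound in (i) compares the true solvency probability of the estimated allocation with the best one available at the same cost. Parts (ii) and (iii) give the CLT.

**Corollary 3.7.** *Let $F$, $d$, $c$ and $\alpha\ge1/2$ depend on $n$ and satisfy Assumption C($\kappa$) with a fixed $\kappa$, and let $\hat c=c$. If $d=o(k^{1/4})$, then each of*
$$\sqrt{\frac k\alpha}\,\frac{\hat b-b_\alpha}a,\qquad\sqrt{\frac k\alpha}\,\frac{\tilde b-b_\alpha}a,\qquad\sqrt{\frac n{\alpha p}}\,\big(F(\hat x)-\alpha\big)$$
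*converges in distribution to the standard normal law $\Phi$. For $u>0$, the relaxed costs at the levels $\alpha\pm u\sqrt{\alpha p/n}$ enclose $b_\alpha$ with probability tending to $2\Phi(u)-1$.*

This confidence interval is computable in polynomial time and requires no estimate of $a$. The proof of Theorem 3.6 needs one more lemma, obtained by the classical double sample argument.

**Lemma 3.8.** *There is an absolute constant $K$ such that, if $k\ge K(d+z)$ and $m\ge K(d\log(k/d)+z)$, the following holds with probability at least $1-Ke^{-z}$. Every $x$ with $F_n(x)\ge\alpha$ and $n(H_n-F_n)(x)\le m$ satisfies $n(H-F)(x)\le6m$.*

*Proof.* By right continuity, it suffices to consider rational $x$. Draw a second sample of $n$ pairs $(\mathbf X,\mathbf Y)$. Among the $2n$ pairs, let $A_x$ be the set of those with $\mathbf X\not\le x$, let $A'_x\subset A_x$ be those with $\mathbf Y\not\le x$, and let $B_x=A_x\setminus A_x'$.

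If some $x$ violates the conclusion, Chebyshev's inequality shows that the second sample has at least $3m$ members of $B_x$ with conditional probability at least $1/2$. It is therefore enough to bound the probability that, for some $x$, the first sample has at most $k$ members of $A_x$ and at most $m$ of $B_x$, while the second has at least $3m$ of $B_x$.

Condition on the $2n$ pairs, and exchange the $i$th members of the two samples independently with probability $1/2$. By Hoeffding's inequality, a fixed set of size $s$ has at most $s/4$ members in the first sample with probability at most $e^{-s/8}$.

The set $A_x$ is determined by the numbers $s_j$ of pairs whose first exceedance of $x$ occurs in coordinate $j$. Indeed, these are the $s_j$ pairs with the largest $j$th coordinate among those not removed earlier. So there are at most $\binom{s+d}d$ sets $A_x$ of size at most $s$, and likewise for $A_x'$. Separating the cases $|A_x|>4k$ and $|A_x|\le4k$, we obtain the bound
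$$\sum_{s>4k}\binom{s+d}de^{-s/8}+\Big(\frac{5ek}d\Big)^{2d}e^{-3m/8}.$$
For $K$ large, $\binom{s+d}{d}\le e^{s/16}$ throughout the sum, and the total is at most $Ke^{-z}/2$. $\square$

*Proof of Theorem 3.6.* Constants depend only on $\kappa$, and $\rho$ is taken as small as they require. Set
$$D(x)=\frac{\delta(x,x^*)}a,\qquad \hat t(x)=\frac{\hat c(x)-\hat c(x^*)}a,\qquad f(x)=\frac{F_n(x)-F_n(x^*)}p,$$
as well as $r=R/p$ and $w_n=(H_n-F_n)/p$. Note that $F_n(x)\ge\alpha$ if and only if $f(x)\ge-\xi$.

*Step 1: an upper bound at every point.* Let $0<\varepsilon<\kappa$ and $x=x((1\pm\varepsilon)\lambda)$. Comparing $x$ with $x^*$ and using (3.3) gives $\psi(t(x))\le\varepsilon|t(x)|$, so $|t(x)|\le\varepsilon/\kappa$. Hence $\Delta(\lambda,\varepsilon)\le2a\varepsilon/\kappa$, and (2.1) becomes
$$D(x)\le2\varepsilon/\kappa+r(x)/\varepsilon\qquad\text{for all }x\text{ and }0<\varepsilon<\kappa. \tag{3.5}$$
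With $\varepsilon=4\rho$, this and (3.4) give $|\hat t-t|\le8\rho^2/\kappa+r/4$. Proposition 3.5 with $\varepsilon=\rho$ then shows that, with probability at least $1-4e^{-z}$,
$$f(x)\le\hat t(x)-r(x)/4-w_n(x)+K_1\rho^2\qquad\text{for all }x. \tag{3.6}$$

*Step 2: a lower bound along the frontier.* Let $\mathcal U$ consist of $\pm\rho$ and the multiples of $\rho^2$ in $[-5\rho^{3/2},5\rho^{3/2}]$. For $u\in\mathcal U$, choose $y_u$ with $t(y_u)=u$ and $F(y_u)=G(b_\alpha+au)$, taking $y_0=x^*$. Since $H\ge F$, we have $r(y_u)\le\psi(u)\le u^2/\kappa$. By (3.5) with $\varepsilon=|u|$, it follows that $D(y_u)\le3|u|/\kappa$.

By (3.3), the symmetric difference of $\{\mathbf X\le y_u\}$ and $\{\mathbf X\le x^*\}$ has probability at most
$$2F(y_u\vee x^*)-F(y_u)-\alpha\le2pD(y_u)+p(|u|+\psi(u))\le Kp|u|.$$
Bernstein's inequality gives, with probability at least $1-e^{-z'}$,
$$f(y_u)\ge u-u^2/\kappa-K\big(\sqrt{|u|z'/k}+z'/k\big).$$
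For $u=\pm\rho$, take $z'=z$, so that $z'/k\le\rho^3$. There are at most $11/\rho$ other points. For these, take $z'=z+\log(11/\rho)$, so that $z'/k\le\rho^3\log(11/\rho)$, and recall that $|u|\le5\rho^{3/2}$. After enlarging $K_1$, with probability at least $1-3e^{-z}$,
$$f(y_u)\ge u-K_1\rho^2\quad\text{and}\quad\hat t(y_u)\le u+K_1\rho^2\qquad\text{for all }u\in\mathcal U. \tag{3.7}$$
Bernstein's inequality also gives $|\xi|\le3\rho^{3/2}$ with probability at least $1-2e^{-z}$. We work on the intersection of these events.

*Step 3: the plug-in allocation.* Let $u$ be the smallest multiple of $\rho^2$ with $u\ge-\xi+K_1\rho^2$. Then $u\in\mathcal U$, and $F_n(y_u)\ge\alpha$ by (3.7). Hence $\hat t(\hat x)\le-\xi+(2K_1+1)\rho^2$. Together with (3.6) and $f(\hat x)\ge-\xi$, this gives
$$|\hat t(\hat x)+\xi|\le K\rho^2,\qquad r(\hat x)+w_n(\hat x)\le K\rho^2.$$
Taking $\mu=\lambda$ in the definition of $\tilde b$ and using (3.6) gives $\tilde b\ge\hat c(x^*)-a(\xi+K_1\rho^2)$. Since $\tilde b\le\hat b$, part (ii) follows.

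*Step 4: the relaxed allocation.* Let $M=10K_1$ and $\mu_\pm=(1\pm M\rho)\lambda$. The point $x_\pm=x_n(\mu_\pm)$ maximizes $f-(1\pm M\rho)\hat t$. We bound this maximum from below using $y_{\mp\rho}$ and (3.7), and from above using (3.6):
$$(M-3K_1)\rho^2\le f(x_\pm)-(1\pm M\rho)\hat t(x_\pm)\le\mp M\rho f(x_\pm)+2K_1\rho^2.$$
Thus $f(x_-)\ge\rho/2$ and $f(x_+)\le-\rho/2$. As $|\xi|<\rho/2$, we have $F_n(x_+)<\alpha\le F_n(x_-)$, so $\tilde x=x_n(\mu)$ for some $\mu\in[\mu_-,\mu_+]$.

Now compare $\tilde x$ with $x^*$ at the price $\mu$. Using $|\hat t|\le2D$ and (3.5) with $\varepsilon=16M\rho$, we get
$$f(\tilde x)\ge\hat t(\tilde x)-2M\rho D(\tilde x)\ge\hat t(\tilde x)-K\rho^2-r(\tilde x)/8.$$
By (3.6), $r(\tilde x)+w_n(\tilde x)\le K\rho^2$.

*Step 5: conclusion.* Let $x$ be $\hat x$ or $\tilde x$. By (3.5) with $\varepsilon=\rho$, we have $D(x)\le K\rho$. Since $k\rho^2\ge\max\{d(k/d)^{1/3},z\}$, Lemma 3.8 applies with $m=Kk\rho^2$ and gives $(H-F)(x)\le Kp\rho^2$. By the definition of $R$,
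$$F(x)=\alpha+p\,t(x)-R(x)-(H-F)(x).$$
The second bound of (i) now follows from (3.3). Part (iii) follows from Step 3 and $|\hat t(\hat x)-t(\hat x)|\le\rho D(\hat x)$. $\square$

*Proof of Corollary 3.7.* Choose $z\to\infty$ with $z=o(k^{1/4})$. Then $\sqrt k\rho^2\to0$, and $\sqrt{k/\alpha}\,\xi$ is asymptotically standard normal. This proves the three limits. At a level $\alpha'=\alpha\pm u\sqrt{\alpha p/n}$, Step 3 applies unchanged with $\xi'=(F_n(x^*)-\alpha')/p$ in place of $\xi$, because $|\xi'|\le4\rho^{3/2}$ once $z\ge u^2$. The two relaxed costs therefore equal $b_\alpha+a(-\xi\pm u\sqrt{\alpha/k}+o_P(k^{-1/2}))$, which gives the last claim. $\square$

### 3.4. Optimality

In this subsection, $K$ and $\kappa_0$ are absolute constants, and $h_0$ is a sufficiently small absolute constant.

**Theorem 3.9.** *Let $\alpha\in[0.9,1)$ and $2\le d\le k$, and take the total capital cost or the projection cost. Let $\mathcal P$ be the set of distributions with independent components that satisfy Assumption C($\kappa_0$).*

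(i) *For every estimator $\check x$,*
$$\sup_{\mathcal P}\mathbb P\Big(\delta(\check x,x^*)\ge\frac aK\Big(\frac dk\Big)^{1/3}\Big)\ge\frac18.$$

(ii) *If $d\log d\le k$, then for every estimator $\check b$,*
$$\sup_{\mathcal P}\mathbb P\Big(|\check b-b_\alpha|\ge\frac aK\Big[k^{-1/2}+\Big(\frac d{k\log^2d}\Big)^{2/3}\Big]\Big)\ge\frac18.$$

We use Assouad's method for (i), and the moment matching method of Lepski *et al.* [18] and Cai and Low [2] for (ii).

*Proof. Step 1: a family of distributions.* Let $\ell_0(y)=(1-y/2)_+^2$ for $y\ge-1/2$. Let $\chi$ be a smooth even function, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. For $\theta\in[-1,1]$, set
$$\varphi_\theta(u)=\beta\chi(u)(u|u|+\theta u),$$
where the constant $\beta\in(0,1/16]$ is such that $|\varphi_\theta''|\le1/4$ almost everywhere.

Take $0<h\le1/4$, $|s|\le1/16$ and $\theta_1,\dots,\theta_{\lfloor d/2\rfloor}\in[-1,1]$. Define
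$$\ell_{2i-1}(y)=\ell_0(y)+h^2\varphi_{\theta_i}(y/h),\qquad\ell_{2i}(y)=\ell_0(y)-h^2\varphi_{\theta_i}(y/h),$$
with $\ell_d=\ell_0$ if $d$ is odd, and
$$F(x)=\exp\Big(-\frac qd\sum_j\ell_j(x_j-\tfrac12)\Big),\qquad q=\frac{\log(1/\alpha)}{1+s}. \tag{3.8}$$
Since $\ell_j(-1/2)=25/16\le(1+s)d$, all the marginal VaRs are zero. Replacing $X_j$ by $\sqrt{X_j}$ thus turns the total capital problem into the projection problem. We treat the former.

*Step 2: the frontier and the optimum.* Each $\ell_j'$ maps $[-1/2,2]$ increasingly onto $[-5/4,0]$, with slopes in $[1/4,3/4]$. Let $\bar\ell(y)$ be the minimum of $d^{-1}\sum_j\ell_j(y_j)$ over vectors with average $y$. The minimum occurs where all the $\ell_j'(y_j)$ are equal. So $(\bar\ell')^{-1}$ is the average of the $(\ell_j')^{-1}$, and $\bar\ell'$ has the same range and slope bounds.

We have $G(d(\frac12+y))=e^{-q\bar\ell(y)}$. Since $q\le0.113$, the second derivative of $1-G$ in $y$, namely $qe^{-q\bar\ell}(\bar\ell''-q\bar\ell'^2)$, lies between $p/K$ and $Kp$ on $[-1/2,2]$. Moreover, $1-G$ is convex on $\mathbb R_+$.

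The convex function $\ell_{2i-1}(y)+y$ is minimized at $y_{2i-1}^0=h\,u(\theta_i)$, with value $1+h^2\omega(\theta_i)$, where
$$u(\theta)=-\frac{2\beta\theta}{1-4\beta\,\mathrm{sgn}\,\theta},\qquad\omega(\theta)=-\frac{\beta^2(\theta^2+4\beta\theta|\theta|)}{1-16\beta^2}.$$
As $\varphi_\theta$ is odd, line $2i$ has minimizer $y_{2i}^0=-y_{2i-1}^0$ and the same minimum. An unpaired line has minimizer $0$ and minimum $1$. Hence $\bar\ell'(0)=-1$ and $\bar\ell(0)=1+h^2\bar\omega$, where $\bar\omega=\frac2d\sum_i\omega(\theta_i)$.

Put $\eta=h^2\bar\omega-s$, so that $|\eta|\le1/8$. The solution $y^*$ of $\bar\ell(y^*)=1+s$ has the sign of $\eta$, and
$$b_\alpha=d(\tfrac12+y^*),\qquad\tfrac45|\eta|\le|y^*|\le\tfrac43|\eta|,\qquad|x_j^*-\tfrac12-y_j^0|\le3|y^*|. \tag{3.9}$$
The last bound follows from $\ell_j'(x_j^*-\frac12)=\bar\ell'(y^*)$. Since $|y^*|\le1/6$, the properties of $G$ found above give $d/K\le a\le Kd$ and Assumption C($\kappa_0$).

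*Step 3: the experiment.* The variable $X_j$ is distributed as the largest point, or $0$ if there is none, of a Poisson process on $(0,5/2)$ with intensity $-q\ell_j'(x-\frac12)/d$. We may give the statistician $d$ independent Poisson processes with $n$ times these intensities, because the sample can be generated from them by random labelling.

Different pairs of lines are independent, and the intensities of pair $i$ are affine in $\theta_i$. They are at least $k/(Kd)$ on the perturbed interval, which has length $2h$, and they change there by at most $Kkh/d$. The likelihood ratios $\Lambda_\theta$ of one pair with respect to $\theta=0$ therefore satisfy
$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=e^{\tau\theta\theta'},\qquad\tau\le Kkh^3/d. \tag{3.10}$$

*Step 4: proof of (i).* Take $s=0$ and $h=h_0(d/k)^{1/3}$, so that $\tau\le1/5$. Let the $\theta_i$ be independent uniform signs. By (3.10), the laws of a pair under $\theta_i=\pm1$ are at total variation distance at most $\sqrt{\sinh\tau}\le1/2$. Any guess of $\theta_i$ is thus wrong with probability at least $1/4$. It follows that, with probability at least $1/8$, at least one eighth of the guesses are wrong.

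By (3.9), $-\theta_i(x_{2i-1}^*-\frac12)\ge\beta h$. If we guess $\theta_i$ from the sign of $\frac12-\check x_{2i-1}$, each wrong guess adds at least $\beta h$ to $\delta(\check x,x^*)$. This proves (i).

*Step 5: proof of (ii).* First, fix $h$ and the $\theta_i$, and compare $s=0$ with $s=h_0k^{-1/2}$. The intensities are proportional and have total mass at most $Kk$, so the total variation distance is at most $1/2$. The minimal costs differ by at least $\frac45dh_0k^{-1/2}$. This gives the term $k^{-1/2}$, which dominates for bounded $d$. It remains to obtain the second term for large $d$.

Let $J=\lceil2\log d\rceil$ and
$$Q(\vartheta)=\sum_{|m|<J}\Big(1-\frac{|m|}J\Big)\sin((2J+m)\vartheta).$$
This is $\sin(2J\vartheta)$ times the Fejér kernel, so $|Q|$ has mean at most one on $[0,2\pi]$. It is orthogonal to $\sin^l\vartheta$ for $0\le l\le J$. Let $\pi_\pm$ be the laws of $\sin\vartheta$ when $\vartheta$ has density proportional to the positive or negative part of $Q$. These two laws have the same first $J$ moments. The expansion
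$$\sin\vartheta\,|\sin\vartheta|=-\frac8\pi\sum_{m\ge1\text{ odd}}\frac{\sin m\vartheta}{m(m^2-4)}$$
shows that $\int\omega\,\mathrm d\pi_+-\int\omega\,\mathrm d\pi_-\ge1/(KJ^2)$.

Draw the $\theta_i$ independently, either all from $\pi_+$ or all from $\pi_-$. Take $h=h_0(dJ/k)^{1/3}$, so that $h\le1/4$ and $\tau\le J/e^2$. By (3.10),
$$\mathbb E_0\Big(\int\Lambda_\theta\,\mathrm d(\pi_+-\pi_-)\Big)^2\le4\sum_{m>J}\frac{\tau^m}{m!}\le4e^{-J}\le\frac4{d^2}.$$
The two mixtures are thus at total variation distance at most $1/d$ for each pair, and at most $1/2$ in all.

Let $s$ be the midpoint of the two expectations of $h^2\bar\omega$. The variance of $\bar\omega$ is at most $K/d$. So for large $d$, under $\pi_\pm$, we have $\pm\eta\ge h^2/(KJ^2)$ with probability at least $7/8$. The sign of $\check b-d/2$ misidentifies the prior with average probability at least $1/4$. By (3.9), $|\check b-b_\alpha|\ge dh^2/(KJ^2)$ with average probability at least $1/8$, as required. $\square$

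For the plug-in estimator, the logarithm can be removed.

**Proposition 3.10.** *Take the total capital cost and the model (3.8) with $\alpha\ge0.9$, $s=0$ and all $\ell_j=\ell_0$. Let $d\to\infty$ through even values, with $d=o(k)$. Then*
$$\mathbb P(\hat b\le b_\alpha)\ge\Phi\big(d^{2/3}k^{-1/6}/K\big)-o(1).$$
*This model satisfies Assumption C($\kappa_0$), yet the CLT for $\hat b$ in Corollary 3.7 fails unless $d=o(k^{1/4})$.*

*Proof.* Step 2 above gives Assumption C($\kappa_0$), and $x^*=\frac12\mathbf 1$. Let $h=h_0(d/k)^{1/3}$ and $y=x^*-h\mathbf 1$. Let $N_j$ count the observations with $y_j<X_j\le y_j+2h$ and $X_l\le y_l$ for all $l\ne j$. These $d$ events are disjoint. Each has probability $\sigma=F(y)(e^{2qh/d}-1)$, which is of order $ph/d$.

Starting from $y$, raise by $2h$ the line with the larger count in each pair. The resulting allocation costs exactly $b_\alpha$, and its value of $F_n$ is at least $F_n(x^*)+Z$, where
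$$Z=F_n(y)-F_n(x^*)+\frac1n\sum_{i\le d/2}\max(N_{2i-1},N_{2i}).$$
We have $F(y)+d\sigma/2\ge\alpha e^{-q(h+h^2/4)}(1+qh)\ge\alpha-Kph^2$. Since $n\sigma\to\infty$, the second and fourth moments of $N_1-N_2$ give $\mathbb E|N_1-N_2|\ge\sqrt{n\sigma}/K$. Thus
$$\mathbb EZ\ge p\sqrt{hd/k}/K-Kph^2.$$
Once $h_0$ is fixed small enough, this is at least a positive constant times $p(d/k)^{2/3}$.

Replacing one observation changes $nZ$ by at most $2$. It does so only if the old or the new value lies below $x^*+h\mathbf 1$ but not below $y$, which has probability at most $Kph$. By the Efron–Stein inequality, $\operatorname{Var}Z\le Kph/n\le K(\mathbb EZ)^2/d$. Hence $Z\ge\mathbb EZ/2$ with probability tending to one. Finally, $\hat b\le b_\alpha$ whenever $\xi\ge-Z/p$, and $\sqrt{k/\alpha}\,\xi$ is asymptotically standard normal. $\square$

## 4. Examples

In this section, we verify Assumption C for heavy-tailed risks and for log-concave cdfs. We then consider the allocation pair reported in [1].

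### 4.1. Heavy tails with arbitrary tail dependence

Let $\mathbf X$ be max-stable with Fréchet margins of a common index $\gamma>0$, and take the total capital cost. The scales and the extreme value copula are arbitrary, so singular models such as max-linear factor models are included.

Since $F(bx)=F(x)^{b^{-\gamma}}$, we have $G(b)=\exp(-Vb^{-\gamma})$ for some $V>0$. Assumption C is invariant under rescaling, so we may take $V=1$. Then $1-G$ is convex beyond a point $b_0$ that depends only on $\gamma$. As $\alpha\to1$, we have $b_\alpha/a\to\gamma$ and, uniformly near $t=0$,
$$\psi''(t)\to(1+1/\gamma)(1+t/\gamma)^{-\gamma-2}.$$
For budgets below $b_0$, the value $|t|$ is bounded while $\psi(t)\ge(1-G(b_0))/p-1-b_\alpha/a\to\infty$.

Hence Assumption C($\kappa$) holds for all $\alpha\ge\alpha_0$, where $\alpha_0<1$ and $\kappa$ depend only on $\gamma$. For these levels, Theorem 3.6 and Corollary 3.7 hold uniformly over all dimensions and all extreme value copulas.

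### 4.2. The VaR-based projection

**Proposition 4.1.** *Take the projection cost. Suppose that $F$ is log-concave, that $e^{-1}<F(v)<\alpha$, and that $F$ is twice continuously differentiable near an optimal allocation $x^*$. Then Assumption C($\kappa$) holds for some $\kappa>0$.*

*Proof.* The function $g(r)=\log G(r^2)$ is the maximum of $\log F$ over the points $x\ge v$ within Euclidean distance $r$ of $v$. It is therefore concave and nondecreasing, and its right derivative satisfies $rg'(r)\le-g(0)<1$. In the identity
$$G'(r^2)=g'(r)\cdot\frac{e^{g(r)}}{2r},$$
the first factor is nonincreasing, and it is positive wherever $G<1$. The second factor has logarithmic derivative at most $-(1+g(0))/r<0$. So $G$ is concave, and strongly concave near $b_\alpha>0$, with $G(b_\alpha)=\alpha$.

Moreover, $G(b)\ge F(v+\sqrt{b/b_\alpha}\,(x^*-v))$. The right side is twice continuously differentiable near $b_\alpha$ and equals $G$ at that point. Thus $G$ is differentiable at $b_\alpha$ with positive derivative, and both bounds on $\psi$ follow. $\square$

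Since $F(v)\ge1-dp$, the condition $F(v)>e^{-1}$ is automatic when $dp<1-e^{-1}$.

In practice, $v$ is replaced by an estimate $\hat v\in\mathbb R_+^d$. If $x_j^*>v_j$ for all $j$, the resulting cost $\hat c$ satisfies (3.4) as soon as
$$4|\hat v_j-v_j|\le\rho\,(x_j^*-v_j)\quad\text{for all }j. \tag{4.1}$$
Indeed, $\hat c_j-c_j$ is Lipschitz with constant $2|\hat v_j-v_j|$, and it vanishes below $v_j-(x_j^*-v_j)$. On the other hand, $|c_j(s)-c_j(x_j^*)|$ is at least $(x_j^*-v_j)|s-x_j^*|$ for $s\ge v_j$, and it equals $(x_j^*-v_j)^2$ for $s<v_j$.

### 4.3. The allocation pair in fixed dimension

Beck and Mailhot [1] report the projection together with the empirical orthant TVaR at that point. Let the subscript $\setminus i$ denote removal of coordinate $i$. By the formula of Rockafellar and Uryasev [25], applied to the law of $X_i$ given $\mathbf X_{\setminus i}\le x_{\setminus i}$, the lower orthant TVaR is
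$$T(x_{\setminus i})=\min_{s\ge0}\Big\{s+\frac{\mathbb E[(X_i-s)_+\mathbb 1\{\mathbf X_{\setminus i}\le x_{\setminus i}\}]}{F_{\setminus i}(x_{\setminus i})-\alpha}\Big\}. \tag{4.2}$$
Their estimator $T_n$, in its integral form, is the same functional of the empirical distribution.

**Theorem 4.2.** *Fix $d\ge2$, $F$ and $\alpha$, and suppose that Assumption C($\kappa$) holds for the projection cost. Suppose that $x_j^*>v_j$ for all $j$ and that $F$ is twice continuously differentiable near $x^*$. Let $\hat x$ be the plug-in allocation computed with $\hat v=v+O_P(n^{-1/2})$. Then $n^{1/3}(\hat x-x^*)$ converges in distribution to the unique maximizer $\mathbf Z$ of*
$$\mathbb M(h)=\sum_j\sqrt{\partial_jF(x^*)}\,W_j(h_j)-\tfrac12h^\top\big(2\lambda I-\nabla^2F(x^*)\big)h$$
*on $\Pi=\{h:(x^*-v)^\top h=0\}$, where the $W_j$ are independent two-sided Brownian motions. If also $\mathbb EX_i^2<\infty$ and $T$ is differentiable at $x^*_{\setminus i}$, then jointly with this limit,*
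$$n^{1/3}\big(T_n(\hat x_{\setminus i})-T(x^*_{\setminus i})\big)\xrightarrow{\ d\ }\nabla T(x^*_{\setminus i})^\top\mathbf Z_{\setminus i}.$$

*Proof.* As $x^*$ maximizes $L_\lambda$, we have $\nabla F(x^*)=2\lambda(x^*-v)$. Since $L_\lambda(x^*)-L_\lambda\ge R$, optimizing over $\varepsilon$ in (3.5) shows that $2\lambda I-\nabla^2F(x^*)$ is positive definite. By Theorem 3.6 and (4.1), $h_n=n^{1/3}(\hat x-x^*)$ is tight and $F(\hat x)-\alpha=O_P(n^{-1/2})$. In particular, the distance from $h_n$ to $\Pi$ tends to zero in probability.

Let $\mathbb M_n(h)$ be $n^{2/3}$ times the increment of $F_n-\lambda\hat c$ from $x^*$ to $x^*+n^{-1/3}h$. Replacing $\hat c$ by $c$ changes it by $O_P(n^{-1/6})$ on compact sets. Orthants form a Vapnik–Chervonenkis (VC) class. Those with corners within distance $s$ of $x^*$ differ only on a set of probability $O(s)$. The symmetric difference of the orthants indexed by $h$ and $h'$ has probability
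$$n^{-1/3}\sum_j(\partial_jF(x^*)+o(1))|h_j-h_j'|.$$
These are the entropy, envelope and covariance conditions of [17, Thm. 4.7]. That theorem gives the convergence in distribution of $\mathbb M_n$ to $\mathbb M$, uniformly on compact sets.

Fix $h\in\Pi$, and let $s_n$ be the least $s\ge-1$ with $F_n(x^*+n^{-1/3}(h+s\mathbf 1))\ge\alpha$. For fixed $s$, the left side equals $\alpha+n^{-1/3}(s\sum_j\partial_jF(x^*)+o_P(1))$, so $s_n\to0$ in probability. Since $\mathbb M$ is continuous, the overshoot above $\alpha$ at $s_n$ is $o_P(n^{-2/3})$. The allocation $\hat x$ costs no more than this point and satisfies $F_n(\hat x)\ge\alpha$. Therefore
$$\mathbb M_n(h_n)\ge\mathbb M_n(h+s_n\mathbf 1)-o_P(1)=\mathbb M_n(h)-o_P(1).$$
Applying this to a countable dense subset of $\Pi$ shows that, in every joint subsequential limit, the limit of $h_n$ maximizes $\mathbb M$ on $\Pi$. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer [17, Lem. 2.6]. This proves the first claim.

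Since $\partial_iF(x^*)>0$, the denominator in (4.2) is bounded away from zero near $x^*_{\setminus i}$. The integrands in the numerator form a VC-subgraph class with square integrable envelope $X_i$, hence a Donsker class [27, Sects. 2.5 and 2.6]. Thus $T_n-T=O_P(n^{-1/2})$ uniformly near $x^*_{\setminus i}$, and the delta method gives the second claim. $\square$

For $d=2$, the set $\Pi$ is a line, and $\mathbf Z$ is a fixed vector times a variable with Chernoff's distribution [4]. Under the conditions of Theorem 4.2, the selected pair therefore fluctuates at the scale $n^{-1/3}$, although the TVaR curve near it is estimated at the scale $n^{-1/2}$.

## 5. Conclusion

In this paper, the sampling error of orthant-based capital allocations is reduced to that of a mutually exclusive portfolio. Under Assumption C, three regimes appear. When $d=o(k^{1/4})$, the minimal cost behaves like a univariate empirical quantile and admits simple confidence intervals. When $k^{1/4}\ll d\ll k$, the allocation remains consistent, but the plug-in cost can fall below the true one with probability tending to one. When $d$ is of order $k$, no estimator of the allocation is uniformly consistent. The sample size needed for a given accuracy thus grows only linearly with the number of lines, and the optimal rate is attained in polynomial time.

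Some questions remain. Our upper and lower bounds for the minimal cost differ by a factor of at most order $(\log d)^{4/3}$. Assumption C excludes levels at which the frontier lies below its concave envelope, although Theorem 3.3 still applies at every price. Finally, the TVaR-based projection of [1, 21] and the allocations based on the upper orthant are not of the form (1.1), and they are not covered here.
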